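\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\nn}{\mathbf{n}}

\begin{document}

\title{\LARGE \bf Minimax Density Filtering and Sampled Feedback for Diffusing Swarms Using Only Neighbors' Positions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work asks whether an agent can recover the global density of a swarm when it sees only the agents within distance $r$ and nothing is ever relayed. We consider $N$ independent reflected diffusions in a smooth bounded domain of $\mathbb{R}^n$, $n\ge2$. Their dynamics are known, smooth and uniformly elliptic, and may be nonlinear and time-varying. Their initial density is unknown. We prove that, with continuous-time observation, the minimax mean-square error for the density and its derivatives at a fixed positive time has the exact order $\min\{1,1/(N\kappa(r))\}$, where $\kappa(r)=1/\log(e/r)$ for $n=2$ and $\kappa(r)=r^{n-2}$ for $n\ge3$. In the plane, one agent therefore matches a central observer up to the factor $\log(e/r)$, without consensus or connectivity. The rate is attained by an explicit filter whose dimension is polylogarithmic in $N$. We then close the loop with any bounded, sampled density feedback that has two bounded derivatives and is paused while the agents measure. In every cycle, the finite swarm follows the ideal centralized loop up to an expected error $O(N^{-1/2}+1/(N\kappa(r)))$. This is the centralized order whenever $\kappa(r)\ge N^{-1/2}$.
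\end{abstract}

\section{Introduction}
Many control laws for large swarms take the density of the whole swarm as their feedback signal \cite{bandyopadhyay,zhl-feedback}. An individual agent sees only a small neighborhood of itself. The missing information is usually supplied by a station that broadcasts global statistics \cite{broadcast}, or by a consensus protocol on a connected network \cite{bandyopadhyay}.

Zheng and Lin \cite{zl} proposed to exploit the known dynamics of the agents. They decentralized the density filter of \cite{zhl-pde}, with the aim that an agent should need only the model, its own position and the positions of its neighbors. They named the use of such a filter in feedback as the next problem. Their algorithm, and its refinement in \cite{zhl-distributed}, in fact need more than positions. The consensus step uses the neighbors' internal states, which are functions on the domain that carry information from many hops away. The analysis assumes a connected network and two-sided bounds on the Riccati solutions, and it does not determine the best error in terms of the population and the communication range. The closed loop is analyzed in \cite{zhl-feedback} for centralized filters and at the level of the mean-field equation.

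Sparse networks and purely local sensing have been studied separately. Relayed messages spread through a disconnected mobile network at a rate that is understood up to logarithms \cite{lam}. Without relaying, a random walker can estimate a \emph{uniform} density from its encounters, with a logarithmic loss in the plane \cite{musco}. Similarly, the accuracy with which a cell senses a uniform concentration is governed by its capacity \cite{berg,jafarpour}. These sensing results concern a constant or a local quantity. They do not recover an evolving density in places that the sensor never visits.

Such a recovery is a question of observability. The final state of a parabolic equation is observable from any open set \cite{fi,lr}, a fact used for data assimilation in \cite{puel}. For heat equations, certain measurable and fractal sets also suffice \cite{burq,green,wangzhang}. However, for $n\ge2$ the heat equation is not observable from finitely many fixed points \cite{green}. Observation regions that shrink to a point are analyzed for $n=1$ in \cite{letrouit}, which raises the higher-dimensional question. Moving sensors with designed trajectories are treated in \cite{khapalov,castro}. In a swarm the trajectory is not designed, the observed ball is tiny, and the data are rare, repeated visits by individual agents.

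In summary, these results do not say whether the information pattern envisaged in \cite{zl} is sufficient, or what it costs. We answer both questions for known, smooth, uniformly elliptic dynamics in a smooth bounded domain, with $\kappa$ as in the abstract. There are three contributions. (i) For independent agents and a fixed positive time, we determine the minimax mean-square error of position-only density estimation up to constants, for all $N\ge2$ and $0<r\le1$. It tends to zero if and only if $N\kappa(r)\to\infty$. (ii) For bounded sampled feedback that has two bounded derivatives and is paused during measurement, we prove a finite-population separation theorem that is uniform in time. The agents' errors largely cancel, so the swarm reaches the centralized order $N^{-1/2}$ once $\kappa(r)\ge N^{-1/2}$. (iii) As the tool behind both results, we prove an observability inequality along an agent's own path. Its constant has moments that stay bounded as $r\to0$.

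Section \ref{sec:pre} collects the known results that we use, and Section \ref{sec:problem} states the problems. Section \ref{sec:obs} proves the observability inequality. Sections \ref{sec:filter} and \ref{sec:loop} contain the main results, on estimation and on feedback. Section \ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Fokker-Planck equations}
Let $\Omega\subset\mathbb{R}^n$, $n\ge2$, have outward normal $\nn$. For $x\in\bar\Omega$ set
\begin{align*}
\Omega_\rho(x)&=\{y\in\bar\Omega:|y-x|<\rho\},\\
Q_\rho(x,t)&=\Omega_\rho(x)\times[t-\rho^2,t].
\end{align*}
We write $u(t)=u(\cdot,t)$, and $B_\rho$ is the ball of radius $\rho$ about $0$ in $\mathbb{R}^n$. Consider
\begin{equation}\label{eq:FP}
\begin{aligned}
\partial_tu&=\nabla\cdot(D\nabla u-bu)&&\text{in }\Omega,\\
0&=\nn\cdot(D\nabla u-bu)&&\text{on }\partial\Omega.
\end{aligned}
\end{equation}
The following assumption is in force throughout.

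\begin{assumption}\label{as:1}
$\Omega$ is a bounded connected $C^\infty$ domain. The matrix $D(x,t)$ is symmetric and uniformly positive definite. Both $D$ and $b$ are smooth and bounded on $\bar\Omega\times[0,\infty)$, and each of their derivatives is bounded.
\end{assumption}

In particular $|\Omega_\rho(x)|\asymp\rho^n$ for $\rho\le1$, and the path distance in $\bar\Omega$ is comparable to the Euclidean one. A \emph{solution on $[s,t]$} is a smooth function on $\bar\Omega\times[s,t]$, of any sign, that satisfies \eqref{eq:FP}.

Fix an integer $\nu\ge0$ and let $H=H^\nu(\Omega)$ be the Sobolev space. Positive constants $c,C$ may change from line to line. They depend only on $\Omega$, $\nu$ and the bounds in Assumption \ref{as:1}, unless we say otherwise.

\begin{lemma}\label{lem:std}
Equation \eqref{eq:FP} has a Green function $G(x,t;y,s)\ge0$, continuous for $t>s$ and smooth in $(x,t)$ there, with $\int G\,dx=1$. The following hold.
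\begin{itemize}
\item[(i)] $G\le C\min\{t-s,1\}^{-n/2}$. There is $C_0\ge2$ such that solutions satisfy $\|u(t)\|_\infty\le C_0\|u(s)\|_\infty$ for $t\ge s$.
\item[(ii)] $G\ge c(t-s)^{-n/2}$ if $t-s\le1$ and $|x-y|\le10\sqrt{t-s}$.
\item[(iii)] If $u$ is a solution on $[t-\rho^2,t]$ and $\rho\le1$, then
$$|\partial_x^\alpha\partial_t^ku(x,t)|\le C_{\alpha,k}\,\rho^{-|\alpha|-2k}\sup\nolimits_{Q_\rho(x,t)}|u|.$$
\item[(iv)] A solution on $[s,t]$ with $u(t)=0$ has $u(s)=0$.
\end{itemize}
\end{lemma}

Parts (i)--(iii) are the classical Gaussian and Schauder estimates \cite{lsu,daners,choulli}. Part (iv) is backward uniqueness \cite{lions}. The substitution in Step 1 of the Appendices turns the boundary condition into the conormal one.

\subsection{Unique continuation and null controllability}
Let
\begin{equation}\label{eq:P}
\mathcal{P}w=\partial_tw-\nabla\cdot(\Lambda\nabla w)+\beta\cdot\nabla w+\beta_0w,
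\end{equation}
where $\Lambda$ is symmetric, uniformly elliptic and Lipschitz in $(x,t)$, and $\beta,\beta_0$ are bounded. In the next two lemmas, $C$ depends only on $n$ and these bounds.

\begin{lemma}\label{lem:efv}
\cite[Theorem 2]{efv} Let $\mathcal{P}w=0$ in $B_5\times(-17,0]$, with $w(0)\not\equiv0$ on $B_1$. Put $\Theta=\|w\|^2_{L^2(B_4\times(-16,0))}/\|w(0)\|_{L^2(B_1)}^2$. Then for $0<\rho\le1/2$,
$$\|w(0)\|^2_{L^2(B_{2\rho})}\le(C\Theta)^C\|w(0)\|^2_{L^2(B_\rho)}.$$
\end{lemma}

\begin{lemma}\label{lem:null}
(\cite{fi}; see \cite{gbdt} for Lipschitz coefficients and the explicit cost.) Let $0<\delta\le1$ and $z_0\in L^2(B_6)$. There is $f$, supported in $(B_6\setminus\bar B_5)\times[-\delta,0]$, such that the solution of $\mathcal{P}z=f$ with $z(-\delta)=z_0$ and $z=0$ on $\partial B_6$ satisfies $z(0)=0$. Moreover
$$\|f\|_{L^2}+\sup\nolimits_t\|z(t)\|_{L^2}\le e^{C/\delta}\|z_0\|_{L^2}.$$
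\end{lemma}

\section{Problem formulation}\label{sec:problem}
The states of $N\ge2$ agents satisfy
\begin{equation}\label{eq:sde}
dX^i_t=v(X^i_t,t)\,dt+\sigma(X^i_t,t)\,dB^i_t,
\end{equation}
with reflection at $\partial\Omega$ in the direction $-D\nn$. Here the $B^i$ are independent Wiener processes, $\sigma$ is Lipschitz, and $D=\frac12\sigma\sigma^\top$ and $b_l=v_l-\sum_j\partial_jD_{lj}$ satisfy Assumption \ref{as:1}. The transition density is $G$.

The initial states are independent. Their laws are unknown and arbitrary, and deterministic initial states are allowed. Let $p(t)$ be the average of the densities of $X^1_t,\dots,X^N_t$. It solves \eqref{eq:FP} for $t>0$. If the agents share an initial density $p_0$, it is the mean-field density of \cite{zl}.

Fix a range $0<r\le1$. Agent $i$ knows $\Omega,v,\sigma,N,r$ and the time. It continuously observes $X^i_t$ and those $X^j_t$ with $|X^j_t-X^i_t|<r$. It receives nothing else. An estimator built from these data is called \emph{position-only}.

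\begin{problem}[Position-only density estimation]\label{pr:1}
Find the smallest worst-case mean-square error of a position-only estimator of $p(T)$, and a filter that attains it.
\end{problem}

\begin{problem}[Position-only density feedback]\label{pr:2}
Let every agent substitute its own estimate into a density feedback law. Compare the resulting finite swarm with the ideal centralized loop.
\end{problem}

The answers involve the order of the capacity of a ball,
\begin{equation}\label{eq:kappa}
\kappa=\kappa(r)=\begin{cases}1/\log(e/r),&n=2,\\ r^{n-2},&n\ge3.\end{cases}
\end{equation}
It enters through the elementary estimate
\begin{equation}\label{eq:int}
\int_0^1\min\{1,r^ns^{-n/2}\}\,ds\asymp r^n/\kappa .
\end{equation}
For $r\le1/2$, the integral over $[r^2,1]$ alone has the same order.

\section{Observability along an agent's path}\label{sec:obs}
Let $X$ solve \eqref{eq:sde} with any initial law. Let $\mu_t$ be the uniform probability measure on $\Omega_r(X_t)$. In this section we also allow $r=0$, with $\mu_t$ the point mass at $X_t$.

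\begin{theorem}\label{thm:obs}
Let Assumption \ref{as:1} hold, and let $0<\tau\le1$, $T\ge\tau$ and $0\le r\le1$. Let $K\in[0,\infty]$ be the smallest number such that
\begin{equation}\label{eq:obs}
\|u(T)\|_{C^\nu(\bar\Omega)}\le K\int_{T-\tau}^T\int|u(x,t)|\,\mu_t(dx)\,dt
\end{equation}
for all solutions $u$ on $[T-\tau,T]$. Then
\begin{equation}\label{eq:tail}
\PP\big(K>e^{C\lambda\log^3\lambda}\big)\le2e^{-\lambda^2}\quad\text{for all }\lambda\ge C/\tau.
\end{equation}
In particular, $\E K^2\le\exp(C\tau^{-1}\log^3(2/\tau))$. The constants do not depend on $r$, $T$ or the initial law.
\end{theorem}

The variable $K$ is measurable, because it suffices to test \eqref{eq:obs} on a countable dense family of solutions.

The proof has two ingredients. A solution that does not decay too fast cannot be very small on any ball, so a diffusion has many chances to detect it. Also, few such solutions are distinguishable at the relevant accuracy, so the diffusion detects all of them at once. The first ingredient is proved in the Appendices.

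\begin{lemma}\label{lem:ball}
For every $A\ge1$ there is $A'$ with the following property. Let $\lambda\ge1$, and let $u$ be a solution on $[t-1/\lambda,t]$ with $|u|\le C_0$ and $\|u(t)\|_{L^2(\Omega)}\ge e^{-A\lambda}$. Then
$$\|u(t)\|_{L^2(\Omega_\rho(x))}\ge\rho^{A'\lambda}\quad\text{for all }x\in\bar\Omega,\ 0<\rho\le1/2.$$
\end{lemma}

The second ingredient combines determining nodes \cite{foias} with iterated smoothing, which is used for entropy bounds in \cite{krs}.

\begin{lemma}\label{lem:nodes}
Let $0<\delta\le1$, $s\ge0$ and $M\in\mathbb{N}$. There is a set $\mathcal{Z}\subset\bar\Omega\times(s,s+\delta]$ of at most $CM(M/\delta)^{n/2}$ points such that every solution on $[s,s+\delta]$ satisfies
$$\|u(s+\delta)\|_\infty\le2^{-M}\|u(s)\|_\infty+2\max\nolimits_{\mathcal{Z}}|u|.$$
\end{lemma}

\begin{proof}
Put $s_j=s+j\delta/M$. By Lemma \ref{lem:std}(i) and (iii), $\|\nabla u(s_{j+1})\|_\infty\le C(M/\delta)^{1/2}\|u(s_j)\|_\infty$. Take a net $\mathcal{Y}\subset\bar\Omega$ of mesh $c(\delta/M)^{1/2}$ with at most $C(M/\delta)^{n/2}$ points. For small $c$,
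$$\|u(s_{j+1})\|_\infty\le\max\nolimits_{\mathcal{Y}}|u(s_{j+1})|+\tfrac12\|u(s_j)\|_\infty .$$
Iterate, and take $\mathcal{Z}=\mathcal{Y}\times\{s_1,\dots,s_M\}$.
\end{proof}

The next proof uses the point selection argument known as the doubling lemma \cite{pqs}, and a union bound over a net as in random sampling theory \cite{bass}.

\begin{lemma}\label{lem:block}
There are constants $A,\lambda_*$ such that the following holds for $\lambda\ge\lambda_*$ and $s\ge0$. Let $\mathcal{S}$ be the set of solutions on $[s,s+3/\lambda]$ with $\|u(s)\|_\infty=1$ and $\|u(s+3/\lambda)\|_\infty\ge e^{-\lambda}$. Let $I_s=[s+1/\lambda,s+2/\lambda]$. With probability at least $1-e^{-\lambda^2}$,
$$\mathcal{O}(u):=\int_{I_s}\int|u|\,d\mu_t\,dt\ge\lambda^{-A\lambda}\quad\text{for all }u\in\mathcal{S}.$$
\end{lemma}

\begin{proof}
Put $h=\lambda^{-(2n+5)}$. Every $u\in\mathcal{S}$ satisfies $|u|\le C_0$. For $t\in I_s$, Lemma \ref{lem:std}(i) gives $e^{-\lambda}\le C\lambda^{n/2}\|u(t)\|_{L^1}$, so Lemma \ref{lem:ball} applies at time $t$. Hence there is a constant $A_1\ge1$ such that, with $L=\lceil A_1\lambda\log\lambda\rceil$,
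\begin{equation}\label{eq:sup}
\sup\nolimits_{\Omega_h(x)}|u(t)|>C_0e^{-L}\qquad(x\in\bar\Omega,\ t\in I_s).
\end{equation}
We take $\lambda_*$ large. In particular $\lambda\le L\le\lambda^2$.

\emph{Step 1: the set $E_u=\{|u|\ge e^{-L}\}$ is thick.} We claim that for all $x\in\bar\Omega$ and $t\in I_s$,
\begin{equation}\label{eq:thick}
\big|E_u\cap(\Omega_{2h}(x)\times[t-h^2,t])\big|\ge c(h/L)^{n+2}.
\end{equation}
Put $\rho=h/L$. By \eqref{eq:sup}, choose $z_0\in\Omega_h(x)\times\{t\}$ with $|u(z_0)|>C_0e^{-L}$. As long as possible, choose $z_{j+1}\in Q_\rho(z_j)$ with $|u(z_{j+1})|>e|u(z_j)|$. Since $|u|\le C_0$, this stops at a point $z_*$ after fewer than $L$ steps. Thus $Q_\rho(z_*)\subset\Omega_{2h}(x)\times[t-h^2,t]$, and $|u|\le e|u(z_*)|$ on $Q_\rho(z_*)$. Lemma \ref{lem:std}(iii) now gives $|u|\ge|u(z_*)|/2\ge e^{-L}$ on $Q_{c\rho}(z_*)$. This proves \eqref{eq:thick}.

\emph{Step 2: one solution.} Fix $u\in\mathcal{S}$. Put $s_j=s+1/\lambda+2jh^2$ and $J=\lfloor1/(2\lambda h^2)\rfloor$. For $0\le j<J$ define
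$$Y_j=h^{-2}\int_{s_j+h^2}^{s_{j+1}}\mu_t\{x:(x,t)\in E_u\}\,dt\in[0,1].$$
Condition on the path up to $s_j$, and write $x_0=X_{s_j}$. For $t\in[s_j+h^2,s_{j+1}]$, Lemma \ref{lem:std}(ii) shows that $X_t$ has density at least $ch^{-n}$ on $\Omega_{10h}(x_0)$. For $r>0$, the conditional mean of $\mu_t$ therefore has density at least
$$c\,r^{-n}h^{-n}\,|\Omega_{10h}(x_0)\cap\Omega_r(y)|\quad\text{at }y.$$
If $r\le8h$, this is at least $ch^{-n}$ on $\Omega_{2h}(x_0)$, and the same bound holds for $r=0$. If $r>8h$, it is at least $cr^{-n}$ on $\Omega_{r/2}(x_0)$. That set contains at least $c(r/h)^n$ disjoint sets $\Omega_{2h}(x)$, centered at a maximal $4h$-separated subset of $\Omega_{r/4}(x_0)$.

In both cases, \eqref{eq:thick} shows that the conditional mean of $Y_j$ is at least $2\theta$, where $\theta=cL^{-n-2}$. So $Y_j\ge\theta$ has conditional probability at least $\theta$. If this happens for one $j$, then $\mathcal{O}(u)\ge\theta h^2e^{-L}\ge2e^{-2L}$. Since $Y_j$ is determined by the path up to $s_{j+1}$,
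\begin{equation}\label{eq:one}
\PP\big(\mathcal{O}(u)<2e^{-2L}\big)\le e^{-\theta J}\le\exp(-c\lambda^{2n+5}).
\end{equation}
Here we used $J\ge c\lambda^{4n+9}$ and $L\le\lambda^2$.

\emph{Step 3: all solutions.} Apply Lemma \ref{lem:nodes} on $[s,s+1/\lambda]$ with $M=4L$, so that $|\mathcal{Z}|\le CL^{n+1}$. Sort the elements of $\mathcal{S}$ by their values on $\mathcal{Z}$, rounded down to multiples of $e^{-3L}$. There are at most $\exp(CL^{n+2})\le\exp(C\lambda^{2n+4})$ classes. On $\bar\Omega\times I_s$, two members of a class differ by at most $2C_0(2^{-4L}+e^{-3L})\le e^{-2L}$.

Apply \eqref{eq:one} to one fixed member of each class. Outside an event of probability $\exp(C\lambda^{2n+4}-c\lambda^{2n+5})\le e^{-\lambda^2}$, we obtain $\mathcal{O}(u)\ge e^{-2L}$ for every $u\in\mathcal{S}$. Take $A=4A_1$.
\end{proof}

We can now prove Theorem \ref{thm:obs}, by a variant of the telescoping argument of \cite{lr,miller}.

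\begin{proof}
Let $\lambda\ge\max\{\lambda_*,10/\tau\}$ and $\lambda_k=\lambda(k+1)^2$. Put $t_0=T-\tau/2$ and $t_{k+1}=t_k-3/\lambda_k$. All $t_k$ exceed $T-\tau$. With probability at least $1-2e^{-\lambda^2}$, the conclusion of Lemma \ref{lem:block} holds on every interval $[t_{k+1},t_k]$, with parameter $\lambda_k$. We work on this event.

Let $u$ be a solution on $[T-\tau,T]$ and put $m_k=\|u(t_k)\|_\infty$. We may assume $m_0>0$. Since $u$ is bounded, there is a first $k$ with $m_{k+1}\le e^{\lambda_k}m_k$. For this $k$,
$$C_0m_{k+1}\ge m_k\ge m_0\exp\Big(\sum_{j<k}\lambda_j\Big)\ge m_0e^{\lambda k^3/3}.$$
Also $u/m_{k+1}$ belongs to the class $\mathcal{S}$ of $[t_{k+1},t_k]$. The integral in \eqref{eq:obs} is therefore at least
$$C_0^{-1}m_0\exp\big(\lambda k^3/3-A\lambda_k\log\lambda_k\big)\ge m_0e^{-C\lambda\log^3\lambda}.$$
The last step holds because the exponent is nonnegative for $k\ge C\log\lambda$. Finally, $\|u(T)\|_{C^\nu}\le C\tau^{-\nu/2}m_0$ by Lemma \ref{lem:std}. This proves \eqref{eq:tail}. Summing the tail gives the moment bound.
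\end{proof}

\section{Position-only density estimation}\label{sec:filter}
In this section we solve Problem \ref{pr:1}. Fix $0<\tau\le1$ and $T\ge2\tau$, and let $I=[T-\tau,T]$. From now on constants may depend on $\tau$. They never depend on $N$, $r$ or the initial laws. By Lemma \ref{lem:std}, the density of each agent is bounded on $\bar\Omega\times I$, and so is each of its derivatives.

\subsection{The filter}
The filter uses a small family of solutions, which depends only on the model and on $N$.

\begin{lemma}\label{lem:basis}
There are $m\le C(\log N)^{1+n/2}$ points $y_k\in\bar\Omega$ such that the span $V$ of $u_k=G(\cdot,\cdot;y_k,T-2\tau)$ has the following property. If $q$ is the evolution under \eqref{eq:FP} of any probability measure given at time $T-2\tau$, then some $u\in V$ satisfies
$$\sup\nolimits_{\bar\Omega\times I}|q-u|+\|q(T)-u(T)\|_H\le C/N.$$
\end{lemma}

\begin{proof}
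Apply Lemma \ref{lem:nodes} on $[T-3\tau/2,T-\tau]$ with $M=\lceil2\log_2N\rceil$. The restrictions of $G(\cdot,\cdot;y,T-2\tau)$ to $\mathcal{Z}$, for $y\in\bar\Omega$, form a compact set that spans a space of dimension $m\le|\mathcal{Z}|$. Choose $y_1,\dots,y_m$ so that their restrictions span a parallelepiped of maximal volume.

By Cramer's rule, every other restriction is a combination of these with coefficients in $[-1,1]$. By averaging, so is $q|_{\mathcal{Z}}$. Let $u\in V$ have these coefficients. Then $q-u$ vanishes on $\mathcal{Z}$, and so
$$\|(q-u)(T-\tau)\|_\infty\le C2^{-M}(1+m)\le C/N.$$
Lemma \ref{lem:std}(i) and (iii) finish the proof.
\end{proof}

Let
$$w_i(x,t)=\frac{\mathbf{1}\{|x-X^i_t|<r\}}{|\Omega_r(X^i_t)|}.$$
Starting from zero at time $T-\tau$, agent $i$ integrates
\begin{equation}\label{eq:filter}
\begin{aligned}
\dot\Gamma_{kl}&=\int_\Omega u_k(x,t)u_l(x,t)w_i(x,t)\,dx,\\
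\dot\xi_k&=\frac1{N-1}\sum_{j\ne i}u_k(X^j_t,t)\,w_i(X^j_t,t),
\end{aligned}
\end{equation}
for $1\le k,l\le m$. Only current neighbors contribute to the sum. At time $T$ the agent outputs
\begin{equation}\label{eq:out}
\hat p_i=\sum\nolimits_k(\Gamma^\dagger\xi)_k\,u_k(T),
\end{equation}
where $\Gamma^\dagger$ is the pseudoinverse. This is a least-squares filter in information form. It needs no bandwidth and no prior.

\subsection{Accuracy and optimality}
\begin{theorem}\label{thm:upper}
Let Assumption \ref{as:1} hold, and let the agents' states at time $T-2\tau$ be independent, with arbitrary laws. Then
\begin{align}
\E\big\|\E[\hat p_i\mid X^i]-p(T)\big\|_H^2&\le C/N^2,\label{eq:bias}\\
\E\|\hat p_i-p(T)\|_H^2&\le C/(N\kappa(r)).\label{eq:mse}
\end{align}
The constant does not depend on $T$.
\end{theorem}

\begin{proof}
Condition on the path $X^i$. Let $K_i$ be its constant in Theorem \ref{thm:obs}, and let $d\mu=w_i\,dx\,dt$ on $\Omega\times I$. The mass of $\mu$ is $\tau\le1$, so $\|u(T)\|_{C^\nu}\le K_i\|u\|_{L^2(\mu)}$ for $u\in V$.

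\emph{Step 1: representation.} Diagonalize $\Gamma$. The positive eigenvalues give functions $e_k\in V$ that are orthonormal in $L^2(\mu)$. The kernel gives functions that vanish $\mu$-almost everywhere, and hence also at time $T$. Define the $H$-valued function $g_i(x,t)=\sum_ke_k(x,t)\,e_k(T)$. Then
\begin{equation}\label{eq:rep}
\hat p_i=\frac{1}{N-1}\sum_{j\ne i}Z_{ij},\quad Z_{ij}=\int_I(g_iw_i)(X^j_t,t)\,dt,
\end{equation}
and $\int g_iu\,d\mu=u(T)$ for all $u\in V$.

Testing observability on unit combinations of the $e_k$ gives $\sum_k|\partial^\alpha e_k(y,T)|^2\le K_i^2$ for all $y$ and $|\alpha|\le\nu$. Integrating over $y$, we obtain
\begin{equation}\label{eq:g}
\int\|g_i\|_H^2\,d\mu=\sum\nolimits_k\|e_k(T)\|_H^2\le CK_i^2 .
\end{equation}

\emph{Step 2: bias.} Let $q$ be the average density of the agents other than $i$. Then $\E[\hat p_i\mid X^i]=\int g_iq\,d\mu$ and $\|q(T)-p(T)\|_H\le C/N$. With $u$ from Lemma \ref{lem:basis},
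$$\int g_iq\,d\mu-q(T)=\int g_i(q-u)\,d\mu+u(T)-q(T).$$
By \eqref{eq:g}, this has norm at most $C(1+K_i)/N$. Since $\E K_i^2\le C$, we get \eqref{eq:bias}.

\emph{Step 3: variance.} Put $f=\|g_i\|_Hw_i$. For $s<t$ in $I$,
\begin{align*}
&\E[f(X^j_s,s)f(X^j_t,t)\mid X^i]\\
&\quad\le C\iint f(x,t)G(x,t;y,s)f(y,s)\,dx\,dy\\
&\quad\le C\min\{1,r^n(t-s)^{-n/2}\}\|f(s)\|_{L^2}\|f(t)\|_{L^2}.
\end{align*}
The first entry of the minimum holds because $G$ acts boundedly on $L^1$ and $L^\infty$, and hence on $L^2$. The second follows from Lemma \ref{lem:std}(i) and $\|f(t)\|_{L^1}\le Cr^{n/2}\|f(t)\|_{L^2}$. Young's convolution inequality, \eqref{eq:int}, \eqref{eq:g} and $w_i\le Cr^{-n}$ now give
\begin{equation}\label{eq:Z}
\E[\|Z_{ij}\|_H^2\mid X^i]\le\frac{Cr^n}{\kappa}\int_I\|f(t)\|_{L^2}^2dt\le\frac{CK_i^2}{\kappa}.
\end{equation}
Given $X^i$, the $Z_{ij}$ with $j\ne i$ are independent. The conditional variance of $\hat p_i$ is thus at most $CK_i^2/(N\kappa)$. Together with \eqref{eq:bias}, this proves \eqref{eq:mse}.
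\end{proof}

Now let the agents share an unknown initial density $p_0$, and define
$$\mathcal{R}(N,r)=\inf_{\hat p}\sup_{p_0}\E\|\hat p-p(T)\|_H^2 .$$
The infimum runs over all position-only estimators of agent $i$ that use data from $[0,T]$. They may also use the identities of the neighbors.

\begin{theorem}\label{thm:minimax}
Fix $T>0$ and dynamics satisfying Assumption \ref{as:1}. There are $c,C>0$, which may depend on both, such that for all $N\ge2$ and $0<r\le1$,
$$c\min\Big\{1,\frac1{N\kappa(r)}\Big\}\le\mathcal{R}(N,r)\le C\min\Big\{1,\frac1{N\kappa(r)}\Big\}.$$
For an observer of all $N$ paths, the minimax risk has the exact order $1/N$.
\end{theorem}

\begin{proof}
For the upper bound, use Theorem \ref{thm:upper} with $\tau=\min\{1,T/2\}$ if $N\kappa\ge1$, and the estimate $0$ otherwise. We turn to the lower bound.

\emph{Step 1: contacts are rare.} Let $X^j$ start uniformly, and let $X^i$ have any initial law. Let $S$ be the first time at which $|X^i-X^j|\le r$. We claim that
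\begin{equation}\label{eq:hit}
\PP(S\le T)\le C\kappa .
\end{equation}
We may assume $r\le1/2$. The density of $X^j$ is bounded at all times. So the expected time in $[0,T+1]$ during which $|X^i-X^j|<r$ is at most $Cr^n$.

On the other hand, condition on both paths up to $S\le T$, and let $r^2\le s\le1$. Apply Lemma \ref{lem:std}(ii) to each agent, integrating over $x\in\Omega_{\sqrt s}(X^i_S)$ for the first and over $y\in\Omega_r(x)$ for the second. The agents are within distance $r$ at time $S+s$ with probability at least $cr^ns^{-n/2}$. The expected time above is therefore at least $c\,\PP(S\le T)\,r^n/\kappa$. This proves \eqref{eq:hit}.

\emph{Step 2: two hypotheses.} Fix a nonzero $\varphi\in C_c^\infty(\Omega)$ with $\int\varphi=0$ and $|\varphi|\le1$. For $0\le\delta\le1/2$, let $P_\delta$ be the law of the data when $p_0=(1+\delta\varphi)/|\Omega|$. By linearity and Lemma \ref{lem:std}(iv), the densities at time $T$ for the parameters $\delta$ and $0$ differ by at least $c\delta$ in $L^2$.

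Fix the path $X^i$, and let $O_j$ be everything that agent $i$ records about agent $j$. The likelihood ratio of $O_j$ is $1+\delta\,\E_0[\varphi(X^j_0)\mid O_j]$. Let $\eta$ be the probability, for the parameter $0$, that agent $j$ is ever seen. On the event that it is never seen, $O_j$ is constant. The integral of $\varphi(X^j_0)$ over that event has modulus at most $\min\{\eta,1-\eta\}$, because $\varphi(X_0^j)$ has mean zero. Hence the $\chi^2$ divergence between the two laws of $O_j$ is
$$\delta^2\,\E_0\big(\E_0[\varphi(X^j_0)\mid O_j]\big)^2\le2\delta^2\eta .$$

The $O_j$ are independent given $X^i$, and the path $X^i$ itself has $\chi^2$ divergence at most $\delta^2$. Relative entropy is at most the $\chi^2$ divergence. The chain rule and \eqref{eq:hit} therefore give
$$\mathrm{KL}(P_\delta\,\|\,P_0)\le\delta^2(1+CN\kappa).$$
Choose $\delta^2=c\min\{1,1/(N\kappa)\}$ so that this is at most $1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. The two-point method \cite[Chapter 2]{tsybakov} gives $\mathcal{R}(N,r)\ge c\delta^2$.

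For an observer of all paths the relative entropy is at most $N\delta^2$, which gives the lower bound $c/N$. The estimator $N^{-1}\sum_jG(\cdot,T;X^j_0,0)$ attains this order.
\end{proof}

In a sparse network, the \emph{number} $d_i(t)$ of neighbors already suffices.

\begin{corollary}\label{cor:count}
In the setting of Theorem \ref{thm:upper}, replace \eqref{eq:filter} by
$$\dot\Gamma_{kl}=(u_ku_l)(X^i_t,t),\qquad\dot\xi_k=\frac{u_k(X^i_t,t)\,d_i(t)}{(N-1)|\Omega_r(X^i_t)|}.$$
Then $\E\|\hat p_i-p(T)\|_H^2\le C/(N\kappa)+Cr^2$. In particular, \eqref{eq:mse} still holds when $Nr^n\le1$.
\end{corollary}

\begin{proof}
Construct $g_i$ from the point masses at $X^i_t$, using Theorem \ref{thm:obs} with $r=0$. Then \eqref{eq:rep} holds with $g_i(X^i_t,t)$ in place of $g_i(x,t)$, and the variance bound is unchanged. In the conditional mean, $q(X^i_t,t)$ is replaced by the average of $q(t)$ over $\Omega_r(X^i_t)$. Since $q$ is Lipschitz, this adds at most $CK_ir$ to the bias. Finally, $N\kappa r^2\le Nr^n$.
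\end{proof}

\begin{remark}
For $n=2$ and $r=N^{-a}$, with any fixed $a>0$, the minimax risk has order $(\log N)/N$. No amount of relaying can improve it by more than a factor of order $\log N$. This includes $a>1$, where at a typical instant the network has no edges at all.
\end{remark}

\section{Position-only density feedback}\label{sec:loop}
In this section we solve Problem \ref{pr:2} for sampled feedback. Put $t_k=3\tau k$ and $T_k=t_k+2\tau$. Cycle $k$ has two phases.
\begin{itemize}
\item On $[t_k,T_k]$, all agents follow \eqref{eq:sde}. Agent $i$ computes $\hat p_i$ from \eqref{eq:filter} and \eqref{eq:out} with $T=T_k$.
\item On $[T_k,t_{k+1}]$, agent $i$ adds the drift $a_k(X^i_t,t;\hat p_i)$ to \eqref{eq:sde}.
\end{itemize}
The second phase is understood in the weak sense, and given the past at $T_k$ the agents move independently during it. The initial configuration is arbitrary.

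\begin{assumption}\label{as:2}
The map $q\mapsto a_k(\cdot,\cdot;q)$ is twice continuously differentiable from $H$ into the bounded Borel vector fields with the supremum norm. The map and its first two derivatives are bounded uniformly in $q$ and $k$.
\end{assumption}

An example is the feedback term $-\alpha\nabla(q/p_*)$ of \cite{zhl-feedback}, with a smooth positive target $p_*$, after saturating each component by $\tanh$ and taking $\nu>n/2+1$. Saturated nonlocal laws, such as convolutions of $q$ with a bounded kernel, are also covered. The filter does not use $a_k$, so $a_k$ may include an unknown disturbance.

The agents are now dependent. We describe the swarm at the decision time $T_k$ by the random density
$$\pi_k=\frac1N\sum\nolimits_iG(\cdot,T_k;X^i_{t_k},t_k).$$
This is the density of a uniformly chosen agent at time $T_k$, given the history $\mathcal{F}_{t_k}$. By conditional independence, $\int\phi\,\pi_k$ differs from the actual average $N^{-1}\sum_i\phi(X^i_{T_k})$ by at most $\|\phi\|_\infty N^{-1/2}$ in root mean square.

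The ideal centralized loop has infinitely many agents and exact knowledge of their density. Let $\Psi_k(q)$ be its density at time $T_{k+1}$ when its density at time $T_k$ is $q$. Thus $\Psi_k(q)$ is obtained by solving \eqref{eq:FP} from $q$, with $b+a_k(\cdot,\cdot;q)$ in place of $b$ during $[T_k,t_{k+1}]$.

\begin{theorem}\label{thm:loop}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and put
$$\varepsilon=N^{-1/2}+\frac1{N\kappa(r)}.$$
For the two-phase loop above there is $C$, which also depends on the bounds in Assumption \ref{as:2} but not on $k$, such that:
\begin{itemize}
\item[(i)] $\E\big[\|\pi_{k+1}-\Psi_k(\pi_k)\|_H\mid\mathcal{F}_{t_k}\big]\le C\varepsilon$ for all $k\ge0$.
\item[(ii)] $\E\|\pi_k-\Psi_{k-1}\circ\dots\circ\Psi_0(\pi_0)\|_H\le C^k\varepsilon$ for all $k\ge1$.
\item[(iii)] Let $\mathcal{V}:H\to[0,\infty)$ be $1$-Lipschitz. Suppose that $\mathcal{V}(\Psi_k(q))\le\gamma\mathcal{V}(q)+d$ for all $k$ and all densities $q\in H$, where $0\le\gamma<1$ and $d\ge0$. Then for all $k$,
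$$\E\mathcal{V}(\pi_k)\le\gamma^k\,\E\mathcal{V}(\pi_0)+\frac{d+C\varepsilon}{1-\gamma}.$$
\end{itemize}
\end{theorem}

\begin{proof}
(i) Condition on $\mathcal{F}_{t_k}$ throughout. The paths $X^i$ on $[t_k,T_k]$ are then independent, so Theorem \ref{thm:upper} applies with $p(T)=\pi_k$. Write $Y^i=X^i_{T_k}$, and let $\mathcal{G}(y)=G(\cdot,T_{k+1};y,t_{k+1})$, which is bounded in $H$. Define
$$W(y,q)=\E^q_y\,\mathcal{G}(X_{t_{k+1}}),$$
where under $\E^q_y$ an agent starts from $y$ at time $T_k$ and uses the feedback $a_k(\cdot,\cdot;q)$. Then
\begin{equation}\label{eq:Psi}
\Psi_k(q)=\int W(y,q)\,q(y)\,dy .
\end{equation}
Given $\mathcal{F}_{T_k}$, the density $\pi_{k+1}$ is an average of $N$ independent bounded terms. Its conditional mean is
$$\Phi=\frac1N\sum\nolimits_iW(Y^i,\hat p_i).$$
Hence $\E\|\pi_{k+1}-\Phi\|_H^2\le C/N$. It remains to bound the bias and the variance of $\Phi$.

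\emph{Step 1: regularity of $W$.} For $q,\zeta\in H$ put
$$\Delta_t=\sigma^\top(2D)^{-1}\big[a_k(X_t,t;q+\zeta)-a_k(X_t,t;q)\big],$$
and let $\Delta'_t$ be its linearization in $\zeta$. Then $|\Delta_t|\le C\min\{1,\|\zeta\|_H\}$ and $|\Delta_t-\Delta'_t|\le C\|\zeta\|_H^2$.

By Girsanov's theorem, $W(y,q+\zeta)=\E^q_y[M_{t_{k+1}}\mathcal{G}(X_{t_{k+1}})]$, where $dM=M\Delta\cdot dB$ and $M_{T_k}=1$. Since $\Delta$ is bounded, $\E^q_yM_t^2\le C$. It\^o's isometry then gives $\E^q_y(M_t-1)^2\le C\|\zeta\|_H^2$. It also shows that
$$M_{t_{k+1}}-1-\int\Delta'\cdot dB=\int\big[(M-1)\Delta+\Delta-\Delta'\big]\cdot dB$$
has root mean square at most $C\|\zeta\|_H^2$. So $W$ is bounded and Lipschitz in $q$, uniformly in $y$. Moreover there are uniformly bounded linear operators $W'(y,q)$ on $H$ with
\begin{equation}\label{eq:taylor}
\|W(y,q+\zeta)-W(y,q)-W'(y,q)\zeta\|_H\le C\|\zeta\|_H^2 .
\end{equation}

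\emph{Step 2: bias of $\Phi$.} Use \eqref{eq:taylor} with $y=Y^i$, $q=\pi_k$ and $\zeta=\hat p_i-\pi_k$. By \eqref{eq:Psi}, the average of the terms $W(Y^i,\pi_k)$ has mean $\Psi_k(\pi_k)$. The operator $W'(Y^i,\pi_k)$ is a function of $X^i$, so by \eqref{eq:bias} each linear term has mean $O(1/N)$. The remainders are controlled by \eqref{eq:mse}. Thus
$$\|\E\Phi-\Psi_k(\pi_k)\|_H\le C/(N\kappa).$$

\emph{Step 3: influence of one agent on all the others.} Put $R_j=\sum_{i\ne j}\|Z_{ij}\|_H$. We claim that
\begin{equation}\label{eq:R}
\E R_j^2\le C(N^2+N/\kappa).
\end{equation}
Let $F_i(x,t)=\E[\|g_i(x,t)\|_Hw_i(x,t)]$. The density of $X^i_t$ is bounded for $t\in I$, so $\E w_i(x,t)\le C$. By the Cauchy-Schwarz inequality and \eqref{eq:g},
$$\int_I\int_\Omega F_i^2\le C\,\E\int_I\int_\Omega\|g_i\|_H^2w_i\le C .$$
We have $\E[\|Z_{ij}\|_H\mid X^j]\le\int_IF_i(X^j_t,t)\,dt$. The density of $X^j_t$ is also bounded, so this conditional mean has second moment at most $C$. Given $X^j$, the $Z_{ij}$ with $i\ne j$ are independent. Therefore
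$$\E R_j^2\le\E\big(\E[R_j\mid X^j]\big)^2+\sum\nolimits_{i\ne j}\E\|Z_{ij}\|_H^2 ,$$
and \eqref{eq:Z} gives \eqref{eq:R}.

\emph{Step 4: variance of $\Phi$.} Replace $X^j$ by an independent copy, and let $R_j'$ be the resulting value of $R_j$. The $j$th term of $\Phi$ changes by at most $C/N$. By \eqref{eq:rep} and Step 1, the other terms together change by at most $C(R_j+R'_j)/N^2$. The Efron-Stein inequality, applied to each coordinate in an orthonormal basis of $H$, gives
$$\E\|\Phi-\E\Phi\|_H^2\le C\sum_j\Big(\frac1{N^2}+\frac{\E R_j^2}{N^4}\Big)\le\frac CN+\frac C{N^2\kappa}.$$
The right side is at most $C\varepsilon^2$, since $\kappa\le1$. This proves (i).

(ii) By \eqref{eq:Psi} and Step 1, the maps $\Psi_k$ are uniformly Lipschitz on the densities in $H$. Use (i) and induction.

(iii) By (i), $\E\mathcal{V}(\pi_{k+1})\le\gamma\,\E\mathcal{V}(\pi_k)+d+C\varepsilon$. Iterate.
\end{proof}

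\begin{remark}
Treating the estimation error as an input disturbance would give only $(N\kappa)^{-1/2}$ in place of $\varepsilon$. The improvement comes from the near unbiasedness \eqref{eq:bias} and the weak dependence \eqref{eq:R}. The term $N^{-1/2}$ is the sampling fluctuation of $\pi_{k+1}$ about $\Phi$, which is present even if every agent is told $\pi_k$ exactly. It dominates when $\kappa\ge N^{-1/2}$, that is, when $r\ge e^{1-\sqrt N}$ for $n=2$ and $r\ge N^{-1/2}$ for $n=3$. Both ranges extend far below the connectivity scale $(\log N/N)^{1/n}$.
\end{remark}

\section{Conclusion}\label{sec:conc}
For known, smooth and uniformly elliptic dynamics, the information pattern envisaged in \cite{zl} is sufficient. Without any relaying, an agent estimates the global density and its derivatives with minimax risk of order $\min\{1,1/(N\kappa(r))\}$. Under the two-phase feedback of Section \ref{sec:loop}, a swarm using these estimates follows the centralized loop to order $N^{-1/2}$ per cycle once $\kappa(r)\ge N^{-1/2}$.

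These results concern orders in $N$ and $r$. The constants may be very large for short windows or weak noise, and we have not evaluated the filter numerically. We do not treat domains with corners, observation at discrete times, or feedback that acts during measurement. We also do not know whether another controller can reduce the term $1/(N\kappa)$ in Theorem \ref{thm:loop}.

\section*{Appendices: proof of Lemma \ref{lem:ball}}
Lemma \ref{lem:efv} is an interior statement on a time interval of fixed length. We need a statement up to the boundary on an interval of length $1/\lambda$. We remove the boundary by a standard reflection and lengthen the interval by a null control.

\emph{Step 1: reflection.} Extend $\nn$ smoothly into $\Omega$. Let $\psi$ be smooth with bounded derivatives and equal to $-\operatorname{dist}(x,\partial\Omega)\,(\nn\cdot b)/(\nn\cdot D\nn)$ near $\partial\Omega$. Then $\nn\cdot D\nabla\psi=\nn\cdot b$ on $\partial\Omega$. So $\tilde u=e^{-\psi}u$ solves an equation with the same principal part, bounded lower-order coefficients, and boundary condition $\nn\cdot D\nabla\tilde u=0$.

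Let $y(\omega')$ parametrize a piece of $\partial\Omega$. At time $s$, use the coordinates
$$x=y(\omega')-\omega_nD(y(\omega'),s)\,\nn(y(\omega')),\qquad\omega_n\ge0 .$$
They are regular on a half-ball of fixed radius, uniformly in $s$. Their time dependence adds only a bounded first-order term. The new principal coefficients are $\Lambda_{kl}=\nabla\omega_k\cdot D\nabla\omega_l$.

On $\{\omega_n=0\}$, the vector $\nabla\omega_n$ is parallel to $\nn$ and $\partial x/\partial\omega_n=-D\nn$. Hence $\Lambda_{kn}=0$ there for $k<n$, and the boundary condition reads $\partial\tilde u/\partial\omega_n=0$. Reflect $\tilde u$ evenly in $\omega_n$. The coefficients $\Lambda_{kn}=\Lambda_{nk}$ with $k<n$ extend oddly and the others evenly, so $\Lambda$ remains Lipschitz. The reflected function has bounded second derivatives and solves an equation of the form \eqref{eq:P}.

Given $x\in\bar\Omega$, use these coordinates if $x$ is close to $\partial\Omega$, and the original ones otherwise. Center them at the point that corresponds to $x$ at time $t$, and dilate space by a fixed factor. We obtain a function $w$ on $B_6\times[t-1/\lambda,t]$ with $|w|\le C$ and $\mathcal{P}w=0$, where the bounds on $\mathcal{P}$ do not depend on $x$, $t$ or $\lambda$. There is also a fixed $c_1\in(0,1)$ such that for $0<\rho\le1$,
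\begin{equation}\label{eq:chart}
\begin{aligned}
c\|u(t)\|_{L^2(\Omega_{c_1\rho}(x))}&\le\|w(t)\|_{L^2(B_\rho)}\\
&\le C\|u(t)\|_{L^2(\Omega_\rho(x))}.
\end{aligned}
\end{equation}

\emph{Step 2: extension to earlier times.} Let $z$ be the controlled solution of Lemma \ref{lem:null} on $[t-1/\lambda,t]$, with initial value $w(t-1/\lambda)$. Then $w-z$ solves the homogeneous equation in $B_5$. It vanishes at time $t-1/\lambda$ and equals $w(t)$ at time $t$.

Extend $w-z$ by zero to earlier times, and extend the coefficients as constants in time. The extension is a weak solution in $B_5\times(t-17,t]$, and hence a strong one by interior regularity. Its $L^2$ norm is at most $e^{C\lambda}$.

Suppose that $\|u(t)\|_{L^2(\Omega_{c_1}(x))}\ge e^{-A_1\lambda}$ for some $A_1\ge1$. By \eqref{eq:chart}, Lemma \ref{lem:efv} applies to the extension with $\Theta\le e^{CA_1\lambda}$. Iterate that lemma $\lceil\log_2(1/\rho)\rceil$ times and use \eqref{eq:chart} again. This gives
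\begin{equation}\label{eq:local}
\|u(t)\|_{L^2(\Omega_\rho(x))}\ge\rho^{CA_1\lambda},\qquad0<\rho\le1/2 .
\end{equation}

\emph{Step 3: propagation through $\Omega$.} Cover $\bar\Omega$ by finitely many sets $\Omega_{c_1}(\cdot)$. Since $\|u(t)\|_{L^2(\Omega)}\ge e^{-A\lambda}$, the supposition of Step 2 holds at some point $x_0$ with $A_1=A+C$.

Any $x\in\bar\Omega$ can be reached from $x_0$ by a chain of points $x_j\in\bar\Omega$ with $|x_{j+1}-x_j|\le c_1/2$, whose length is bounded in terms of $\Omega$ and $c_1$. We have $\Omega_{c_1/2}(x_j)\subset\Omega_{c_1}(x_{j+1})$. So \eqref{eq:local} with $\rho=c_1/2$ passes the supposition from $x_j$ to $x_{j+1}$, multiplying $A_1$ by a constant. At the end of the chain, \eqref{eq:local} is the assertion of Lemma \ref{lem:ball}. \hfill$\blacksquare$

\end{document}
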